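\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\subset}{\subseteq}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Sk}{\mathcal{S}_{k}}
\newcommand{\Inc}{\mathrm{Inc}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\embolden}[1]{\textbf{#1}}

\begin{document}

\title[Noise Stability and Condorcet Losers]{The Stablest Way to Avoid a Condorcet Loser\\ in a Large Random Election}
\author{Claude}
\date{Autonomous unpublished manuscript}

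\begin{abstract}
Noise stability problems for voting methods usually assume that the method is balanced and has small influences, in order to exclude constants and dictators. The Condorcet Loser Criterion excludes both by itself. We ask which ranked choice voting method is most stable when this criterion is the only constraint. Suppose the ballots are independent and uniformly random, and each is independently resampled with probability $\epsilon$. For every number $k\geq3$ of candidates, every $0<\epsilon<1$, and every sufficiently large number of voters (depending on $k$ and $\epsilon$), we find all optimal methods: a fixed incumbent wins unless it is the Condorcet loser, in which case a fixed deputy wins.

The main ingredient is a Gaussian inequality that holds at every correlation in $(0,1)$. Among the sets of Gaussian measure at most $1/2$ that contain a given open convex cone, the cone itself is the least noise sensitive. In the limit of many voters, this inequality also determines, within a factor of two, the least noise sensitivity allowed by the Condorcet Winner Criterion.
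\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

How well can a reasonable voting method withstand errors in its ballots? Without the word ``reasonable'' there is nothing to study, since a method that ignores the ballots is perfectly stable. It is therefore customary to require that the method be \emph{balanced}, so that all candidates win equally often. The stablest balanced method for two candidates is a dictatorship, so one also requires that every voter have a \emph{small influence}. Under these two assumptions, majority is asymptotically the stablest method for two candidates \cite{MOO10}. The corresponding assertion for more candidates is the Plurality is Stablest Conjecture \cite{KKMO07,IM12}.

For ranked ballots, Heilman \cite{Hei22} added a third assumption. A \emph{Condorcet loser} is a candidate who loses the majority comparison against every other candidate, and the \emph{Condorcet Loser Criterion} (CLC) forbids electing one. Heilman conjectured that Borda count is the stablest balanced method with small influences that satisfies CLC.

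However, the third assumption already does the job for which the first two were introduced. A constant method violates CLC, and so does a dictatorship with three or more voters. For two candidates, CLC leaves no choice but majority, apart from ties. This suggests a problem that we have not seen posed.

\begin{prob}\label{mainprob}
Among all ranked choice voting methods that never elect a Condorcet loser, which one is the most stable to random corruption of the ballots?
\end{prob}

Equivalently, how much instability does this one axiom force on an election? We solve Problem \ref{mainprob} for all large electorates.

\begin{theorem}[\embolden{Incumbent is Stablest, Informal Version}]\label{maininf}
Fix a number $k\geq3$ of candidates and a corruption probability $0<\epsilon<1$. Assume that:
\begin{itemize}
\item[(i)] The $n$ ballots are independent, uniformly random rankings of the candidates.
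\item[(ii)] Independently, each ballot is replaced with probability $\epsilon$ by a new uniformly random ranking.
\item[(iii)] The number $n$ is sufficiently large, depending on $k$ and $\epsilon$.
\end{itemize}
Name one candidate the incumbent and another the deputy. Elect the deputy if the incumbent is the Condorcet loser, and elect the incumbent otherwise. Among all voting methods satisfying CLC, including randomized ones, the $k(k-1)$ methods of this form are exactly those that minimize the probability that corruption changes the winner.
\end{theorem}

The formal statement is Theorem \ref{main}. It has no error term, and it assumes nothing about the balance, influences or symmetry of the competing methods. We do not propose the incumbent method for use in elections. Its role is to give the sharp limit on the stability of every method satisfying CLC.

Write $\rho=1-\epsilon$, and let $\nu_{k}(\rho)$ be the limit as $n\to\infty$ of the smallest probability in Theorem \ref{maininf}. For three candidates, $\nu_{3}$ has the closed form \eqref{nu3} below, and it is asymptotic as $\epsilon\to0$ to the corresponding probability for two-candidate majority. So, to first order, CLC alone makes a three-candidate election as unstable as a majority vote.
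$$
\begin{array}{l|ccccc}
\epsilon & .01 & .02 & .03 & .05 & .1\\
\hline
\text{Optimum under CLC, }\nu_{3}(1-\epsilon) & .044 & .063 & .076 & .098 & .138\\
\text{Majority between two fixed candidates} & .045 & .064 & .078 & .101 & .144\\
\text{Borda count (simulated in \cite{Hei22})} & .066 & .096 & .119 & .150 & .214
\end{array}
$$
\begin{center}
Probability that Corruption Changes the Winner, Three Candidates
\end{center}
\medskip

In the limit of many voters, the elections with a given Condorcet loser form a convex cone in Gaussian space. The set on which that candidate loses must contain this cone. Problem \ref{mainprob} thus leads to an obstacle problem, which we solve for every convex cone.

\begin{theorem}[\embolden{Cones are Stablest, Informal Version}]\label{coneinf}
Let $G,G'$ be standard Gaussian vectors with correlation $0<\rho<1$. Among all sets $A$ of Gaussian measure at most $1/2$ that contain a given open convex cone, the cone itself uniquely minimizes $\P(G\in A,\,G'\notin A)$, up to null sets.
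\end{theorem}

See Theorem \ref{cone} for the formal statement. Some bound on the measure of $A$ is necessary, since otherwise the whole space is optimal.

Section \ref{seccone} proves Theorem \ref{coneinf}. Section \ref{secnear} deduces that a nearly optimal method elects one candidate nearly as often as CLC permits. Section \ref{secexact} removes the error terms. In Section \ref{secvar} we show that the Condorcet \emph{Winner} Criterion forces between $k/2$ and $k-1$ times as much instability as CLC, in the limit $n\to\infty$, for every $k\geq3$ and $0<\rho<1$. We also show there that neither balance nor small influences can be dropped from Heilman's conjecture.

\subsection{Related Work}

The earlier results on stablest methods for three or more candidates that we know of prescribe the winning probabilities. Plurality is asymptotically stablest among balanced methods with small influences when $k=3$ and $\rho$ is small \cite{HT21}, and \cite{Hei22} deduces the same for Borda count under CLC. The limiting problem for Gaussian perimeter was solved by Milman and Neeman \cite{MiN22}. Recently, Lu \cite{Lu26} disproved the Plurality is Stablest Conjecture for each fixed $0<\rho<1$ and all large $k$. The same work proves it for $k\geq4$ and $\rho\leq1/(4096k\log^{2}k)$, and also for fixed $\rho$ and large $k$ under a symmetry assumption on the candidates. These results do not apply to Problem \ref{mainprob}, where the constraint is pointwise. Conversely, we do not settle Heilman's conjecture.

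Theorem \ref{coneinf} is a Gaussian relative of Archimedes' principle that a convex body has no more surface area than a body containing it. For a nonlocal Euclidean version, see \cite[Lemma B.1]{FFMMM15}. Saracco and Stefani \cite{SS23} showed that the principle fails on convex bodies for every isotropic perimeter with a nonconstant weight, and so for Gaussian perimeter. For cones, Theorem \ref{coneinf} recovers the principle at every positive correlation.

Our proof adapts several known ideas. Placing two correlated Gaussians on a random ellipse is the device of Kindler, Kirshner and O'Donnell \cite{KKO18}. Their argument is sharp for special angles, whereas monotonicity will let us treat all angles. The symmetrization is that of Ehrhard \cite{Ehr83} and Borell \cite{Bor85}. Translations were used as destabilizing variations by Colding and Minicozzi \cite{CM12} and, for noise stability, by Heilman and Tarter \cite{HT21}. The passage from ballots to Gaussians is the replacement argument of \cite{MOO10}. Deriving an exact theorem from an approximate structural one is the stability method of extremal combinatorics.

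\section{The Incumbent Method}

Throughout, $k\geq3$ and $0<\rho<1$ are fixed, and $\theta:=\cos^{-1}\rho\in(0,\pi/2)$. Positive constants $c,C$ depend only on $k$ and $\rho$, and may change from line to line.

Let $\Sk$ be the set of rankings of $\{1,\ldots,k\}$. Let $\Delta_{k}$ be the convex hull of the standard basis $e_{1},\ldots,e_{k}$ of $\R^{k}$. A \textbf{voting method} is a function $f=(f_{1},\ldots,f_{k})\colon\Sk^{n}\to\Delta_{k}$, where $f_{a}(x)$ is the probability that $a$ wins when the ballots are $x$.

\begin{definition}[\embolden{Condorcet Loser Criterion}]
For $x\in\Sk^{n}$, the \textbf{margin} $m_{ab}(x)$ is the number of ballots ranking $a$ above $b$, minus the number ranking $b$ above $a$. Write $m(x)$ for the matrix of margins, and define
$$L_{a}:=\{x\in\Sk^{n}\colon m_{ab}(x)<0,\ \forall\,b\neq a\}.$$
A voting method $f$ satisfies \textbf{CLC} if $f_{a}=0$ on $L_{a}$ for every $a$.
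\end{definition}

\begin{definition}[\embolden{Incumbent Method}]
For $a\neq b$, let $\Inc^{a,b}_{n}(x):=e_{b}$ if $x\in L_{a}$, and let $\Inc^{a,b}_{n}(x):=e_{a}$ otherwise. This method satisfies CLC, since $L_{a}\cap L_{b}=\emptyset$.
\end{definition}

\begin{definition}[\embolden{Noise Stability}]
Let $X$ be uniform in $\Sk^{n}$. Form $Y$ by independently keeping each ballot of $X$ with probability $\rho$, and resampling it uniformly otherwise. For a scalar or vector valued function $f$, define
$$T_{\rho}f(x):=\E[f(Y)\mid X=x],\qquad S_{\rho}f:=\E\langle f(X),f(Y)\rangle.$$
For $g\colon\Sk^{n}\to[0,1]$, define
$$B_{\rho}(g):=\E\, g(X)(1-g(Y))=\E g-S_{\rho}g.$$
In this notation we identify a set with its indicator function.
\end{definition}

\begin{theorem}[\embolden{Incumbent is Stablest}]\label{main}
For every $k\geq3$ and $0<\rho<1$ there exists $n_{0}$ such that the following holds for all $n\geq n_{0}$. If $f\colon\Sk^{n}\to\Delta_{k}$ satisfies CLC, then
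$$S_{\rho}f\leq S_{\rho}\Inc^{1,2}_{n}.$$
Equality holds if and only if $f=\Inc_{n}^{a,b}$ for some $a\neq b$.
\end{theorem}

We record some elementary facts. Fix an orthonormal basis $1,\chi_{1},\ldots,\chi_{k!-1}$ of $L_{2}(\Sk)$. Every function on $\Sk^{n}$ is a polynomial in the variables $\chi_{l}(x_{i})$, in which each monomial uses at most one variable from each voter. These monomials are orthonormal, and $T_{\rho}$ multiplies those of degree $r$ by $\rho^{r}$. In particular, $S_{\rho}$ is a positive definite quadratic form. The \textbf{influence} $\Inf_{i}(f)$ is the sum of the squared norms of the coefficients of the monomials involving voter $i$.

The pair $(X,Y)$ is exchangeable, so $B_{\rho}(g)=B_{\rho}(1-g)$. For $p,q\in\Delta_{k}$ we have $\langle p,q\rangle\leq p_{a}q_{a}+(1-p_{a})(1-q_{a})$. Hence every voting method satisfies
\begin{equation}\label{onecell}
1-S_{\rho}f=\sum_{b=1}^{k}B_{\rho}(f_{b})\geq2B_{\rho}(1-f_{a}),\qquad\forall\,1\leq a\leq k.
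\end{equation}
Finally, expanding the quadratic form gives
\begin{equation}\label{expand}
B_{\rho}(g+h)-B_{\rho}(g)=\E\big[h\,(1-2T_{\rho}g)\big]-S_{\rho}h.
\end{equation}

\section{Cones are Stablest}\label{seccone}

\subsection{Borell's Inequality}

Let $\gamma$ denote the standard Gaussian measure in any dimension. Let $\phi$ and $\Phi$ be its density and distribution function on $\R$. Let $G,G'\in\R^{d}$ be jointly Gaussian standard vectors with $\E G_{i}G'_{j}=\rho1_{\{i=j\}}$. For functions on $\R^{d}$, we define $T_{\rho},S_{\rho},B_{\rho}$ with $(G,G')$ in place of $(X,Y)$. Then \eqref{onecell} and \eqref{expand} still hold. By the Hermite expansion, $T_{\rho}$ is a compact, positive definite operator on $L_{2}(\gamma)$.

\begin{theorem}[\embolden{Borell's Inequality}, {\cite{Bor85,MoN15}}]\label{borell}
Let $g,g'\colon\R^{d}\to[0,1]$ be measurable. Choose $t,t'\in[-\infty,\infty]$ with $\Phi(t)=\E g$ and $\Phi(t')=\E g'$. Then
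$$\E\, g(G)g'(G')\leq\P(G_{1}\leq t,\ G_{1}'\leq t').$$
\end{theorem}

Let $J(p)$ be the value of $B_{\rho}$ on a half space of measure $p$. Theorem \ref{borell} gives $B_{\rho}(g)\geq J(\E g)$. Differentiating the definition of $J$ gives
\begin{equation}\label{Jprime}
J'(p)=1-2\Phi\big(\Phi^{-1}(p)\tan(\theta/2)\big).
\end{equation}
So $J$ is concave. Since $J(0)=0$,
\begin{equation}\label{Jconc}
J(p)\geq2pJ(1/2),\qquad\forall\,0\leq p\leq1/2.
\end{equation}

From now on, a \textbf{cone} is a nonempty open convex set $K\neq\R^{d}$ with $tK=K$ for all $t>0$. Then $0\notin K$ and $\overline{K}+K\subset K$, and some linear function $\ell$ is positive on $K$. Also, $\gamma(K)<1/2$ unless $K$ is a half space.

\begin{theorem}[\embolden{Cones are Stablest}]\label{cone}
Let $0<\rho<1$ and let $K\subset\R^{d}$ be a cone. Let $g\colon\R^{d}\to[0,1]$ be measurable, with $g=1$ on $K$ and $\E g\leq1/2$. Then
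$$B_{\rho}(g)\geq B_{\rho}(K),$$
with equality only if $g=1_{K}$ almost everywhere.
\end{theorem}

\subsection{Monotone Sets}

We begin with sets that increase in the directions of $K$ and separate $K$ from $-K$.

\begin{lemma}\label{circle}
Let $K$ be a cone. Let $A$ be a Borel set with $A+K\subset A$, $K\subset A$ and $A\cap(-K)=\emptyset$. Then $B_{\rho}(A)\geq B_{\rho}(K)$. If equality holds, then $A$ is $K$ or $\R^{d}\setminus(-K)$, up to a null set.
\end{lemma}

\begin{proof}
Let $Z(t):=Z_{1}\cos t+Z_{2}\sin t$, where $Z_{1},Z_{2}$ are independent standard Gaussian vectors. For each $t$, the pair $(Z(t),Z(t+\theta))$ has the law of $(G,G')$. The preimage of $K$ under a linear map $\R^{2}\to\R^{d}$ is empty or is a cone. So $I:=\{t\in\R/2\pi\mathbb{Z}\colon Z(t)\in K\}$ is an open arc of some length $\alpha\in[0,\pi]$. Put $\sigma:=\min(\alpha,\theta)$ and $a(t):=1_{A}(Z(t))$. Averaging over $t$ gives
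\begin{equation}\label{crofton}
B_{\rho}(K)=\frac{\E\sigma}{2\pi},\qquad
B_{\rho}(A)=\frac{1}{2\pi}\E\int_{0}^{2\pi}a(t)(1-a(t+\theta))\,\d t.
\end{equation}

Fix $Z_{1},Z_{2}$ with $\alpha>0$, and shift the parameter so that $I=(-\alpha/2,\alpha/2)$. For $|t|<\pi/2$ we have $Z(t)-Z(\pi-t)=2Z(0)\cos t\in K$, so $a(t)\geq a(\pi-t)$. For $|t|<\alpha/2$ we have $Z(t)\in K$ and $Z(\pi-t)\in-K$, so $a(t)-a(\pi-t)=1$. Let $I':=(-\sigma/2,\,\pi-\theta+\sigma/2)$. Then
\begin{equation}\label{telescope}
\begin{aligned}
\int_{I'}a(t)(1-a(t+\theta))\,\d t&\geq\int_{I'}\big(a(t)-a(t+\theta)\big)\,\d t\\
&=\int_{-\sigma/2}^{\theta-\sigma/2}\big(a(t)-a(\pi-t)\big)\,\d t\geq\sigma.
\end{aligned}
\end{equation}
The last step holds since the interval of integration lies in $(-\pi/2,\pi/2)$ and contains $(-\sigma/2,\sigma/2)$. With \eqref{crofton}, this proves the inequality.

For the case of equality, consider the open symmetric set
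$$\Gamma:=\{(y,y')\colon y,y'\notin\overline{K},\text{ and the segment }[y,y']\text{ meets }K\}.$$
If $(Z(t),Z(t+\theta))\in\Gamma$, then the arc $[t,t+\theta]$ meets $I$ and has its endpoints outside $I$. Hence $0<\alpha\leq\theta$ and $t\in[\alpha/2-\theta,-\alpha/2]$. This arc is disjoint from $I'$, so it was not counted in \eqref{telescope}. Therefore
$$B_{\rho}(A)\geq B_{\rho}(K)+\P\big((G,G')\in\Gamma,\ G\in A,\ G'\notin A\big).$$
Since $(G,G')$ has a positive density, equality in the lemma forces $1_{A}(y)=1_{A}(y')$ for almost every $(y,y')\in\Gamma$.

Let $U:=\R^{d}\setminus(\overline{K}\cup-\overline{K})$ and fix $w\in K$. If $y\in U$, then $(y,-y+\delta w)\in\Gamma$ for all small $\delta>0$. As $\Gamma$ is open, $1_{A}$ is almost everywhere equal to one and the same constant near these two points. So $1_{A}$ agrees almost everywhere on $U$ with a locally constant function. Letting $\delta\to0$ shows that this function is even.

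Now let $y,y'\in U$. We claim that $[y,y']$ or $[y,-y']$ lies in $U$. Otherwise these segments contain points $p$ and $q$ of $\overline{K}\cup-\overline{K}$, different from their endpoints. Then $y$ is a positive combination of $p$ and $q$, and $y'$ is a positive combination of $p$ and $-q$. One of these two pairs lies in a single one of $\overline{K},-\overline{K}$, which contradicts $y,y'\in U$. So our even, locally constant function is constant on $U$. Since $\partial K$ is null, the lemma follows.
\end{proof}

Applying Lemma \ref{circle} to $A=\{\ell>0\}$ gives
\begin{equation}\label{strict}
B_{\rho}(K)<J(1/2)\qquad\text{for every cone $K$ that is not a half space.}
\end{equation}

\subsection{General Sets}

\begin{proof}[Proof of Theorem \ref{cone}]
If $K$ is a half space, then $g=1_{K}$ almost everywhere. So assume that it is not. The admissible functions $g$ form a weakly compact subset $\mathcal{F}$ of $L_{2}(\gamma)$. Since $T_{\rho}$ is compact, $B_{\rho}$ is weakly continuous on $\mathcal{F}$, so it has a minimizer. If $g\in\mathcal{F}$ is not an indicator, then $g\pm h\in\mathcal{F}$ for some $h\neq0$ of mean zero. By \eqref{expand}, one of $g\pm h$ improves on $g$. So every minimizer is a set.

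Let $p_{0}$ be the measure of an arbitrary minimizer. It suffices to prove that $p_{0}=\gamma(K)$. By Theorem \ref{borell} and \eqref{strict}, $p_{0}<1/2$. The minimizers of measure $p_{0}$ form a weakly compact set. Among them, choose $A$ to maximize $\int_{A}\ell\,\d\gamma$. We will verify the hypotheses of Lemma \ref{circle}.

\medskip\noindent
\textbf{Step 1. We may assume that $A$ is closed and $A+K\subset A$.}
Fix $w\in K$. On each line parallel to $w$, replace the section of $A$ by the half line of the same one-dimensional Gaussian measure that is unbounded in the direction $w$. (The empty set and the whole line are allowed.) Call the resulting set $A^{w}$. It has measure $p_{0}$. It contains $K$, because the sections of $K$ are already half lines of this kind. Conditioning on the components of $G,G'$ orthogonal to $w$ and applying Theorem \ref{borell} in one dimension gives $B_{\rho}(A^{w})\leq B_{\rho}(A)$. So $A^{w}$ is a minimizer too.

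Since $\ell(w)>0$, we have $\int_{A^{w}}\ell\,\d\gamma>\int_{A}\ell\,\d\gamma$ unless $A^{w}=A$ almost everywhere. By the choice of $A$, the latter holds. Thus, for every $w\in K$, we have $1_{A}(y+w)\geq1_{A}(y)$ for almost every $y$.

Define $A^{*}:=\{y\colon\gamma((y+K)\setminus A)=0\}$. By Fubini's theorem, almost every point of $A$ lies in $A^{*}$. At each point of $A^{*}$ the set $A$ has positive lower density, so almost every point of $A^{*}$ lies in $A$. Clearly $A^{*}+K\subset A^{*}$ and $0\in A^{*}$, so $K\subset A^{*}$. If $y_{j}\to y$, then $y+K\subset\bigcup_{j}(y_{j}+K)$, so $A^{*}$ is closed. We replace $A$ by $A^{*}$.

\medskip\noindent
\textbf{Step 2. $A$ does not meet $-K$.}
Suppose that $-w\in A$ for some $w\in K$. Then
\begin{equation}\label{room}
\overline{K}\subset K-w\subset\mathrm{int}\,A.
\end{equation}
So $\partial A$ does not touch the obstacle, and there is room to translate $A$.

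Let $F:=T_{\rho}1_{A}$, which is smooth with bounded derivatives of each order. We claim that $F=1/2$ on $\partial A$. Let $p\in\partial A$. Then $p+K\subset A$. Also $p-K$ is disjoint from $A$, since otherwise $p$ would be an interior point of $A$. If $F(p)>1/2$, add to $A$ the part of $p-K$ in a small ball around $p$. This is admissible because $p_{0}<1/2$. If $F(p)<1/2$, remove the part of $p+K$ in a small ball around $p$. This is admissible because $p\notin\overline{K}$, by \eqref{room}. In either case $B_{\rho}$ strictly decreases, by \eqref{expand}. The claim follows.

Let $e:=w/|w|$. For $y\in e^{\perp}$, the point $y+ze$ lies in $K\subset A$ when $z$ is large. Given $y_{0}\notin A$, it lies in $y_{0}-K$, and so outside $A$, when $-z$ is large. Hence
$$A=\{y+ze\colon y\in e^{\perp},\ z\geq h(y)\}$$
for a measurable function $h\colon e^{\perp}\to\R$. It follows that
$$F(y+ze)=\int_{e^{\perp}}\Phi\Big(\frac{\rho z-h(\rho y+y'\sin\theta)}{\sin\theta}\Big)\,\d\gamma(y'),$$
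so $\partial_{e}F>0$ everywhere.

For $0<s<|w|$ we have $K\subset A+se\subset A$, using \eqref{room}. So $A+se$ is admissible. Since $T_{\rho}1_{A+se}(x)=F(x-se/\rho)$, equation \eqref{expand} gives
$$B_{\rho}(A+se)-B_{\rho}(A)=\int_{A\setminus(A+se)}\big(F(x)+F(x-se/\rho)-1\big)\,\d\gamma(x).$$
Write $x=p(y)+re$, where $p(y):=y+h(y)e\in\partial A$ and $0\leq r<s$. Since $F(p(y))=1/2$, the integrand is $(2r-s/\rho)\,\partial_{e}F(p(y))+O(s^{2})$. Also $\phi(h(y)+r)=\phi(h(y))+O(s)$. Both errors are uniform in $y$. Integrating in $r$,
$$B_{\rho}(A+se)-B_{\rho}(A)=s^{2}\Big(1-\frac{1}{\rho}\Big)\int_{e^{\perp}}\partial_{e}F(p(y))\,\phi(h(y))\,\d\gamma(y)+O(s^{3}).$$
This is negative for small $s>0$, which contradicts the minimality of $A$.

\medskip\noindent
\textbf{Step 3. Conclusion.}
Lemma \ref{circle} now applies to $A$. Equality holds there, because $A$ is a minimizer and $K$ is admissible. The set $\R^{d}\setminus(-K)$ has measure greater than $1/2$. So $A=K$ almost everywhere, and $p_{0}=\gamma(K)$.
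\end{proof}

\section{Cones are Stablest Implies Incumbent is Nearly Stablest}\label{secnear}

For one uniformly random ballot and a fixed candidate $a$, the margins $m_{ab}$ with $b\neq a$ have mean $0$, variance $1$ and pairwise covariance $1/3$. Choose unit vectors $u_{1},\ldots,u_{k-1}\in\R^{k-1}$ with pairwise inner products $1/3$, and define
$$K_{k}:=\{y\in\R^{k-1}\colon\langle y,u_{j}\rangle<0,\ \forall\,j\},\qquad\kappa:=\gamma(K_{k}),\qquad\nu_{k}(\rho):=2B_{\rho}(K_{k}).$$
The $u_{j}$ are linearly independent and $k\geq3$, so $K_{k}$ is a cone that is not a half space. By the Central Limit Theorem,
\begin{equation}\label{clt}
\lim_{n\to\infty}\P(X\in L_{a})=\kappa,\qquad
\lim_{n\to\infty}(1-S_{\rho}\Inc^{a,b}_{n})=\lim_{n\to\infty}2B_{\rho}(L_{a})=\nu_{k}(\rho).
\end{equation}

\begin{example}
When $k=3$, $S_{\rho}(K_{3})$ is a four-dimensional orthant probability with a known closed form \cite{Che69}. With $s:=\sin^{-1}(1/3)$, $s':=\sin^{-1}(\rho/3)$ and $t:=\sin^{-1}\rho$, it equals
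$$\frac{1}{16}+\frac{s+t+s'}{4\pi}+\frac{s^{2}+t^{2}-s'^{2}}{4\pi^{2}}.$$
Subtracting this from its value $\kappa$ at $\rho=1$ and doubling gives
\begin{equation}\label{nu3}
\nu_{3}(\rho)=\frac{\theta}{\pi}-\frac{\theta^{2}-(s-s')(\pi-s-s')}{2\pi^{2}}=\frac{\theta}{\pi}+O(\theta^{2}).
\end{equation}
The corresponding limit for two-candidate majority is $2J(1/2)=\theta/\pi$.
\end{example}

It is convenient to treat both Condorcet criteria at once. A \textbf{criterion} assigns to each real antisymmetric $k\times k$ matrix $M$ a nonempty face $\Delta(M)$ of $\Delta_{k}$, depending only on the signs of the entries of $M$. A voting method $f$ satisfies the criterion if $f(x)\in\Delta(m(x))$ for all $x$. For CLC, $\Delta(M)=\{p\in\Delta_{k}\colon p_{a}=0\}$ if $M_{ab}<0$ for all $b\neq a$, and $\Delta(M)=\Delta_{k}$ if there is no such $a$.

A \textbf{Gaussian margin map} is a linear map $M$ from some $\R^{N}$ to the antisymmetric matrices, such that $M(G)$ has the covariance of the margin matrix of one uniformly random ballot. For such a map, each set $\{y\colon M_{ab}(y)<0,\ \forall\,b\neq a\}$ is an orthogonal image of $K_{k}\times\R^{N-k+1}$. A measurable $F\colon\R^{N}\to\Delta_{k}$ satisfies a criterion if, for some Gaussian margin map $M$, we have $F(y)\in\Delta(M(y))$ for all $y$.

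\begin{lemma}[\embolden{Gaussian Voting Methods}]\label{gausslem}
For every $\delta>0$ there exists $\eta>0$, independent of $N$, such that the following holds. If $F\colon\R^{N}\to\Delta_{k}$ satisfies CLC, then $1-S_{\rho}F\geq\nu_{k}(\rho)$. If also $\max_{a}\E F_{a}\leq1-\kappa-\delta$, then $1-S_{\rho}F\geq\nu_{k}(\rho)+\eta$.
\end{lemma}

\begin{proof}
If $\E F_{a}\leq1/2$ for all $a$, then \eqref{onecell}, Theorem \ref{borell}, \eqref{Jconc} and \eqref{strict} give
$$1-S_{\rho}F\geq\sum_{a=1}^{k}J(\E F_{a})\geq2J(1/2)>\nu_{k}(\rho).$$
Otherwise, $g:=1-F_{a}$ has mean less than $1/2$ for some $a$. After an orthogonal change of variables, $g=1$ on $K_{k}\times\R^{N-k+1}$. Define
$$A:=\Big\{(y,z)\in\R^{k-1}\times\R\colon\Phi(z)\leq\int g(y,y')\,\d\gamma(y')\Big\}.$$
Then $K_{k}\times\R\subset A$ and $\gamma(A)=\E g$. Applying Theorem \ref{borell} conditionally on the first $k-1$ coordinates of $G$ and $G'$ gives $B_{\rho}(A)\leq B_{\rho}(g)$. By \eqref{onecell} and Theorem \ref{cone},
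$$1-S_{\rho}F\geq2B_{\rho}(A)\geq\nu_{k}(\rho).$$
For the second assertion, consider the functions $\R^{k}\to[0,1]$ that equal $1$ on $K_{k}\times\R$ and have mean in $[\kappa+\delta,1/2]$. They form a weakly compact set that contains $1_{A}$ and does not depend on $N$. By the equality case of Theorem \ref{cone}, the minimum of $2B_{\rho}$ on this set exceeds $\nu_{k}(\rho)$.
\end{proof}

Since we allow large influences, we cannot replace every voter by Gaussians. In the next lemma, $\omega$ records the ballots of the influential voters.

\begin{lemma}[\embolden{Invariance with Influential Voters}]\label{transfer}
Let $f^{(n)}\colon\Sk^{n}\to\Delta_{k}$, $n\geq1$, satisfy a fixed criterion, and let $\delta>0$. For all large $n$, there are a random variable $\omega$ with finitely many values and functions $F_{\omega}\colon\R^{N}\to\Delta_{k}$ satisfying the criterion, such that $p_{\omega}:=\int F_{\omega}\,\d\gamma$ obeys
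$$|\E p_{\omega}-\E f^{(n)}|\leq\delta,\qquad
S_{\rho}f^{(n)}\leq\E S_{\rho}F_{\omega}-(1-\rho)\E|p_{\omega}-\E p_{\omega}|^{2}+\delta.$$
\end{lemma}

\begin{proof}
Write $f=f^{(n)}$. Fix a small $\tau>0$ and an integer $q$ with $(1-\tau)^{q}\leq\tau$. Let $Q$ be the part of $T_{1-\tau}f$ of degree at most $q$. Since $\|f\|_{2}\leq1$ and $\sup_{r}r\rho^{r}<\infty$,
\begin{equation}\label{smooth}
\|Q\|_{2}\leq1,\qquad\E Q=\E f,\qquad\|Q-T_{1-\tau}f\|_{2}\leq\tau,\qquad|S_{\rho}Q-S_{\rho}f|\leq C\tau.
\end{equation}
Form $Y'$ from $X$ with correlation $1-\tau$. If $m(Y')$ and $m(X)$ have the same signs, then $f(Y')\in\Delta(m(X))$. By the Central Limit Theorem, the signs differ with probability at most $C\sqrt{\tau}+o(1)$. The distance to a face is a convex function, so Jensen's inequality and \eqref{smooth} give
\begin{equation}\label{nearface}
\limsup_{n\to\infty}\E\,\dist\big(Q(X),\Delta(m(X))\big)^{2}\leq C\sqrt{\tau}.
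\end{equation}

We have $\sum_{i}\Inf_{i}(Q)\leq q$. So $H:=\{i\colon\Inf_{i}(Q)>n^{-1/2}\}$ has at most $q\sqrt{n}$ elements. Let $\omega:=(X_{i})_{i\in H}$. Let $M$ be the margin matrix of the voters outside $H$, divided by $\sqrt{n-|H|}$. Then $\|M-m/\sqrt{n}\|_{2}\to0$. In the polynomial $P:=(Q,M)$, replace the variables $\chi_{l}(X_{i})$ with $i\notin H$ by the coordinates of an independent standard Gaussian vector $G\in\R^{N}$, where $N=(k!-1)(n-|H|)$. We obtain $(Q(\omega,G),M(G))$, and $M$ is now a Gaussian margin map.

Make this replacement one voter at a time, and let $\Psi$ be a smooth test function of compact support. The polynomial $P$ is affine in the variables of voter $i$, and their first two moments do not change. By Taylor's theorem, $\E\Psi(P)$ changes by at most a constant times the third absolute moments, before and after, of the part of $P$ involving voter $i$. Hypercontractivity for mixed discrete and Gaussian variables \cite[Section 3]{MOO10} says that $\|\cdot\|_{3}\leq C(k,q)\|\cdot\|_{2}$ on our polynomials of degree at most $q$. So the total change is at most
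$$C(k,q,\Psi)\sum_{i\notin H}\Inf_{i}(P)^{3/2}=O(n^{-1/4}).$$

Thus the tight sequences $(Q(X),m(X)/\sqrt{n})$ and $(Q(\omega,G),M(G))$ converge in law along the same subsequences, to the same limits. In any such limit, the off-diagonal matrix entries are almost surely nonzero. So the squared distance in \eqref{nearface} is continuous at almost every point of the limit law. It is also uniformly integrable along both sequences, since $Q$ has bounded third moments. We conclude that
$$\limsup_{n\to\infty}\E\,\dist\big(Q(\omega,G),\Delta(M(G))\big)^{2}\leq C\sqrt{\tau}.$$
Let $F(\omega,y)=F_{\omega}(y)$ be the point of $\Delta(M(y))$ nearest to $Q(\omega,y)$. Then $F_{\omega}$ satisfies the criterion, and $\|F-Q\|_{2}\leq C\tau^{1/4}$ for large $n$.

Define $S_{\rho}$ for functions of $(\omega,G)$ by applying noise to both arguments. The replacement preserves the mean, the norm and the noise stability of $Q$. By \eqref{smooth}, both $|\E F-\E f|$ and $|S_{\rho}F-S_{\rho}f|$ are therefore at most $C\tau^{1/4}$. Let $W_{r,s}$ be the squared norm of the part of $F$ of degree $r$ in $\omega$ and Hermite degree $s$ in $G$. Then
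$$\E S_{\rho}F_{\omega}-S_{\rho}F=\sum_{r,s\geq0}(\rho^{s}-\rho^{r+s})W_{r,s}\geq(1-\rho)\sum_{r\geq1}W_{r,0}=(1-\rho)\E|p_{\omega}-\E p_{\omega}|^{2}.$$
It remains to choose $\tau$ with $C\tau^{1/4}\leq\delta$.
\end{proof}

\begin{prop}[\embolden{Stable Methods have an Incumbent}]\label{near}
Let $f^{(n)}\colon\Sk^{n}\to\Delta_{k}$ satisfy CLC, with $\liminf_{n\to\infty}S_{\rho}f^{(n)}\geq1-\nu_{k}(\rho)$. Then
$$\liminf_{n\to\infty}\max_{1\leq a\leq k}\E f^{(n)}_{a}\geq1-\kappa.$$
\end{prop}

\begin{proof}
Fix $\delta>0$ and take $\eta$ from Lemma \ref{gausslem}. Apply Lemma \ref{transfer} with some $\delta'<\delta$. Together, the two lemmas give
$$\eta\,\P\big(\max_{a}(p_{\omega})_{a}\leq1-\kappa-\delta\big)+(1-\rho)\E|p_{\omega}-\E p_{\omega}|^{2}\leq\delta'+o(1).$$
If $\delta'$ is small and $n$ is large, then some $\omega$ satisfies both $\max_{a}(p_{\omega})_{a}>1-\kappa-\delta$ and $|p_{\omega}-\E p_{\omega}|\leq\delta$. Hence $\max_{a}\E f^{(n)}_{a}\geq1-\kappa-3\delta$.
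\end{proof}

\section{Incumbent is Stablest}\label{secexact}

It remains to show that unseating the incumbent on a small additional set of elections never helps. Let $L:=L_{1}$, and write $\P_{x}$ for probability conditional on $X=x$. Define
$$u(x):=1-2\P_{x}(Y\in L),\qquad v(x):=n^{-1/2}(m_{12}(x),\ldots,m_{1k}(x)).$$
By \eqref{expand}, every $D\subset\Sk^{n}\setminus L$ satisfies
\begin{equation}\label{addD}
B_{\rho}(L\cup D)-B_{\rho}(L)=\E[u1_{D}]-S_{\rho}(D).
\end{equation}
If $u$ were bounded away from zero outside $L$, hypercontractivity would finish the proof. But $u$ can have order $n^{-1/2}$, when candidate $1$ barely wins one comparison and badly loses the others. Such elections need a separate argument. For $x\notin L$, put
$$z(x):=\min\Big(1,\ \frac{1+\max_{j\neq1}m_{1j}(x)}{\sqrt{n}}\Big)>0.$$

We use the following case of the local limit theorem; see \cite[Chapter VII]{Pet75}. Let $W$ be a sum of $N$ independent $\pm1$ variables, each of mean $\rho$ or $-\rho$, and let $\sigma^{2}:=N(1-\rho^{2})$. Then, uniformly in the choice of means and in the integers $s\equiv N\pmod 2$,
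\begin{equation}\label{llt}
\P(W=s)=\frac{2}{\sigma}\phi\Big(\frac{s-\E W}{\sigma}\Big)+o(N^{-1/2}).
\end{equation}

\begin{lemma}\label{estimates}
The following hold for all large $n$.
\begin{itemize}
\item[(a)] $u(x)\geq cz(x)$ for all $x\notin L$.
\item[(b)] For each fixed $R>0$, we have $u(x)\geq c_{R}$ for all $x\notin L$ with $|v(x)|\leq R$. Here $c_{R}>0$ and the threshold for $n$ may depend on $R$.
\item[(c)] Let $\xi:=v(Y)-\rho v(x)$. For all $x\in\Sk^{n}$, $j\neq1$, $s\in\mathbb{Z}$ and $r\geq0$,
$$\P_{x}\big(m_{1j}(Y)=s,\ |\xi|\geq r\big)\leq Cn^{-1/2}e^{-cr^{2}}.$$
\end{itemize}
\end{lemma}

\begin{proof}
Under $\P_{x}$, the margin $m_{1j}(Y)$ is a sum of $n$ independent signs with means $\pm\rho$. Its law depends only on $m_{1j}(x)$, and its mean is $\rho\, m_{1j}(x)$.

(a) Let $\psi(t):=2\P_{x}(m_{1j}(Y)\geq0)-1$ when $m_{1j}(x)=t$. Then $u(x)\geq\psi(m_{1j}(x))$ for every $j\neq1$. Reversing the comparison on one ballot gives
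$$\psi(t+2)-\psi(t)=2\rho\,\P(W\in\{-1,0\}),$$
where $W$ is the sum of the other $n-1$ signs, and $\E W=\rho(t+1)$. So $\psi$ is nondecreasing. By \eqref{llt}, its increments are at least $c/\sqrt{n}$ when $|t|\leq\sqrt{n}$. For odd $n$, symmetry gives $\psi(-1)=-\psi(1)$, so $\psi(1)\geq c/\sqrt{n}$. For even $n$, symmetry shows that $\psi(0)$ is the probability of a tie, which is at least $c/\sqrt{n}$ by \eqref{llt}. Summing the increments gives $\psi(t)\geq c\min(1,(1+t)/\sqrt{n})$ for $t\geq0$.

(b) Suppose not. Then along a sequence $n\to\infty$ there are $x\notin L$ with $|v(x)|\leq R$ and $\limsup u(x)\leq0$. Under $\P_{x}$, the covariance matrix of $v(Y)$ is bounded. It is also at least $(1-\rho)\Sigma$, where $\Sigma$ is the positive definite matrix with diagonal entries $1$ and other entries $1/3$. Pass to a subsequence along which the mean $\rho v(x)$ and the covariance converge. By the Central Limit Theorem, $v(Y)$ converges in law to a nondegenerate Gaussian vector $V\in\R^{k-1}$. Since $x\notin L$, some coordinate $V_{j}$ has nonnegative mean. Since $k-1\geq2$,
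$$\lim\P_{x}(Y\in L)=\P(V_{i}<0,\ \forall\,i)<\P(V_{j}<0)\leq1/2.$$
This is a contradiction.

(c) Split the voters into two groups whose sizes differ by at most one, and write $\xi=\xi'+\xi''$ accordingly. If $|\xi|\geq r$, then $|\xi'|\geq r/2$ or $|\xi''|\geq r/2$. By Hoeffding's inequality, each of these events has probability at most $Ce^{-cr^{2}}$. Given the ballots of either group, \eqref{llt} applied to the other group bounds the probability that $m_{1j}(Y)=s$ by $Cn^{-1/2}$.
\end{proof}

\begin{prop}[\embolden{Local Optimality}]\label{local}
There exists $\delta_{0}>0$ such that the following holds for all large $n$. If $D\subset\Sk^{n}\setminus L$ is nonempty and $\P(X\in D)\leq\delta_{0}$, then $B_{\rho}(L\cup D)>B_{\rho}(L)$.
\end{prop}

\begin{proof}
Let $R$ be a large constant, chosen below. Split $D$ into
$$D_{1}:=\{x\in D\colon|v(x)|>R,\ z(x)<1\},\qquad D_{2}:=D\setminus D_{1}.$$

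To treat $D_{1}$, we use the fact that noise pulls $v$ toward the origin. Let $\zeta(x):=z(x)e^{-|v(x)|}$. By exchangeability,
$$S_{\rho}(D_{1})\leq2\,\P\big(X\in D_{1},\ Y\in D_{1},\ \zeta(Y)\leq\zeta(X)\big).$$
Condition on $X=x\in D_{1}$. Then $|v(Y)|-|v(x)|\leq|\xi|-(1-\rho)R$. So, if $Y\in D_{1}$ and $\zeta(Y)\leq\zeta(x)$, some $j\neq1$ satisfies
$$1\leq1+m_{1j}(Y)\leq\lambda e^{|\xi|},\qquad\text{where }\lambda:=\sqrt{n}\,z(x)e^{-(1-\rho)R}.$$
When $r\leq|\xi|<r+1$, this leaves at most $\lambda e^{r+1}$ values for $m_{1j}(Y)$. By Lemma \ref{estimates}(c) and then (a),
$$\P_{x}\big(Y\in D_{1},\ \zeta(Y)\leq\zeta(x)\big)\leq(k-1)\sum_{r=0}^{\infty}\lambda e^{r+1}\,Cn^{-1/2}e^{-cr^{2}}\leq Ce^{-(1-\rho)R}u(x).$$
We can therefore fix $R$, independent of $n$ and $D$, so that $S_{\rho}(D_{1})\leq\frac14\E[u1_{D_{1}}]$.

On $D_{2}$ we have $u\geq\min(c,c_{R})$, by Lemma \ref{estimates}(a) and (b). By hypercontractivity on finite product spaces \cite[Chapter 10]{ODo14}, there is some $1<p<2$, depending only on $k$ and $\rho$, with $\|T_{\sqrt{\rho}}\,g\|_{2}\leq\|g\|_{p}$ for all $g$. Hence $S_{\rho}(D_{2})\leq\P(X\in D_{2})^{2/p}$. If $\delta_{0}$ is small, this is at most $\frac14\E[u1_{D_{2}}]$.

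Since $S_{\rho}$ is positive definite,
$$S_{\rho}(D)\leq2S_{\rho}(D_{1})+2S_{\rho}(D_{2})\leq\tfrac12\E[u1_{D}].$$
As $u>0$ on $D$, the proposition follows from \eqref{addD}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The methods satisfying CLC form a polytope, namely a product of faces of $\Delta_{k}$. Since $S_{\rho}$ is strictly convex, every maximizer is a vertex of this polytope, so it takes values in $\{e_{1},\ldots,e_{k}\}$. For each $n$, let $f^{(n)}$ be an arbitrary maximizer. All incumbent methods have the same noise stability, so it suffices to show that $f^{(n)}$ is an incumbent method for all large $n$.

By \eqref{clt}, Proposition \ref{near} applies to $f^{(n)}$. After relabeling the candidates for each $n$, we get $\P(f^{(n)}(X)\neq e_{1})\leq\kappa+o(1)$. By CLC, $\{f^{(n)}\neq e_{1}\}=L\cup D$ for some $D$ disjoint from $L$. By \eqref{clt}, $\P(X\in D)\to0$. For large $n$, \eqref{onecell} and Proposition \ref{local} now give
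$$1-S_{\rho}f^{(n)}\geq2B_{\rho}(L\cup D)\geq2B_{\rho}(L)=1-S_{\rho}\Inc^{1,2}_{n}.$$
By maximality, both inequalities are equalities. The second equality forces $D=\emptyset$. The first then says that
$$\P\big(X\in L,\ Y\in L,\ f^{(n)}(X)\neq f^{(n)}(Y)\big)=0.$$
Every value of $(X,Y)$ has positive probability, so $f^{(n)}$ is constant on $L$. That is, $f^{(n)}=\Inc_{n}^{1,b}$ for some $b\neq1$.
\end{proof}

\section{Other Variants of the Problem}\label{secvar}

\subsection{The Condorcet Winner Criterion}

A candidate $a$ is a \textbf{Condorcet winner} if $m_{ab}(x)>0$ for all $b\neq a$. The \textbf{Condorcet Winner Criterion} (CWC) requires that $f(x)=e_{a}$ in this case. Heilman \cite{Hei22} asked for the stablest balanced method with small influences that satisfies CWC. Without those two assumptions, Theorem \ref{cone} gives the optimal value within a factor of two.

\begin{theorem}[\embolden{The Cost of Electing Condorcet Winners}]\label{cwc}
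Let $k\geq3$ and $0<\rho<1$. Let $\mu_{n}$ be the minimum of $1-S_{\rho}f$ over all $f\colon\Sk^{n}\to\Delta_{k}$ satisfying CWC. Then
$$\frac{k}{2}\,\nu_{k}(\rho)\leq\liminf_{n\to\infty}\mu_{n}\leq\limsup_{n\to\infty}\mu_{n}\leq(k-1)\,\nu_{k}(\rho).$$
\end{theorem}

\begin{proof}
For the upper bound, elect the Condorcet winner when there is one, and elect candidate $1$ otherwise. If corruption changes the outcome, then some $a\neq1$ is the Condorcet winner in exactly one of $X,Y$. Reversing all ballots shows that, for each $a$, this has probability $2B_{\rho}(L_{a})$. Now use \eqref{clt}.

For the lower bound, let $F\colon\R^{N}\to\Delta_{k}$ satisfy CWC, and fix $a$. Then $F_{a}=1$ on the cone where $a$ is the Condorcet winner. For any $b\neq a$, we have $1-F_{a}=1$ on the cone where $b$ is the Condorcet winner. Both cones are orthogonal images of $K_{k}\times\R^{N-k+1}$. One of $F_{a}$ and $1-F_{a}$ has mean at most $1/2$, so Theorem \ref{cone} gives
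$$B_{\rho}(F_{a})=B_{\rho}(1-F_{a})\geq\nu_{k}(\rho)/2.$$
Summing over $a$ in \eqref{onecell} gives $1-S_{\rho}F\geq k\nu_{k}(\rho)/2$. Lemma \ref{transfer} completes the proof.
\end{proof}

\subsection{Keeping One of the Usual Assumptions}

A voter can affect an incumbent method only when some margin has absolute value at most $2$. So these methods have influences $O(n^{-1/2})$, and adding the small influence assumption to Problem \ref{mainprob} does not change its answer.

Balance alone costs nothing to first order as $\rho\to1$. Let the first and second choices of voter $1$ be the incumbent and the deputy. This method is balanced and satisfies CLC. Conditioning on the ballot of voter $1$ and on whether it is resampled gives
$$\limsup_{n\to\infty}(1-S_{\rho}f)\leq\nu_{k}(\rho)+(1-\rho).$$
By \eqref{crofton}, $\nu_{k}(\rho)/\theta\to\P(\alpha>0)/\pi>0$ as $\rho\to1$, while $1-\rho\leq\theta^{2}/2$. So the right side is $(1+o(1))\nu_{k}(\rho)$ as $\rho\to1$.

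In contrast, the noise stability of Borda count converges to that of a Gaussian partition into $k$ sets of measure $1/k$ \cite{Hei22}. By Theorem \ref{borell} and the concavity of $J$, its limiting probability of a changed winner is at least $kJ(1/k)\geq3J(1/3)$. By \eqref{strict} and \eqref{Jprime},
$$\frac{3J(1/3)}{\nu_{k}(\rho)}>\frac{3J(1/3)}{2J(1/2)}\longrightarrow\frac32e^{-\Phi^{-1}(1/3)^{2}/2}>1.36\qquad\text{as }\rho\to1.$$
So, for every $k\geq3$, Heilman's conjecture is false for $\rho$ near $1$ if either balance or small influences is removed from its hypotheses.

\subsection{Corruption by Swaps}

Theorem \ref{main} depends on the model of corruption. In another model mentioned in \cite{Hei22}, two uniformly chosen distinct candidates exchange places on each corrupted ballot. For this model, with corruption probability $0<\epsilon<1/2$ and $n$ large and odd, the incumbent methods are not optimal.

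To see this, let $x$ consist of $(n+1)/2$ ballots that rank $1$ second to last and $2$ last, and $(n-1)/2$ ballots that rank $2$ first and $1$ last. Then $m_{12}(x)=1$, so $x\notin L_{1}$. The order of $1$ and $2$ is reversed by $k-1$ of the swaps on a ballot of the first kind, but by only one swap on a ballot of the second kind. Also, every $j\geq3$ beats $1$ unanimously in $x$. By the law of large numbers, $\P_{x}(Y\in L_{1})\to1$. Changing the value of $\Inc^{1,3}_{n}$ at $x$ to $e_{3}$ preserves CLC. For large $n$, it increases the noise stability by
$$2\,\P(X=x)\big(2\P_{x}(Y\in L_{1})-1+\P_{x}(Y=x)\big)>0.$$

\subsection{Small Electorates}

Our proof uses compactness, so it gives no explicit value of $n_{0}$. We do not know whether any restriction on $n$ is needed.

\begin{prob}
Does the inequality of Theorem \ref{main} hold for every $n\geq1$?
\end{prob}

\begin{thebibliography}{FFMMM15}

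\bibitem[Bor85]{Bor85}
C. Borell, \emph{Geometric bounds on the Ornstein--Uhlenbeck velocity process}, Z. Wahrsch. Verw. Gebiete \textbf{70} (1985), 1--13.

\bibitem[Che69]{Che69}
M. C. Cheng, \emph{The orthant probabilities of four Gaussian variates}, Ann. Math. Statist. \textbf{40} (1969), 152--161.

\bibitem[CM12]{CM12}
T. H. Colding and W. P. Minicozzi II, \emph{Generic mean curvature flow I; generic singularities}, Ann. of Math. \textbf{175} (2012), 755--833.

\bibitem[Ehr83]{Ehr83}
A. Ehrhard, \emph{Sym\'etrisation dans l'espace de Gauss}, Math. Scand. \textbf{53} (1983), 281--301.

\bibitem[FFMMM15]{FFMMM15}
A. Figalli, N. Fusco, F. Maggi, V. Millot and M. Morini, \emph{Isoperimetry and stability properties of balls with respect to nonlocal energies}, Comm. Math. Phys. \textbf{336} (2015), 441--507.

\bibitem[Hei22]{Hei22}
S. Heilman, \emph{Noise stability of ranked choice voting}, arXiv:2209.11183, 2022.

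\bibitem[HT21]{HT21}
S. Heilman and A. Tarter, \emph{Three candidate plurality is stablest for small correlations}, Forum Math. Sigma \textbf{9} (2021), e65.

\bibitem[IM12]{IM12}
M. Isaksson and E. Mossel, \emph{Maximally stable Gaussian partitions with discrete applications}, Israel J. Math. \textbf{189} (2012), 347--396.

\bibitem[KKMO07]{KKMO07}
S. Khot, G. Kindler, E. Mossel and R. O'Donnell, \emph{Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?}, SIAM J. Comput. \textbf{37} (2007), 319--357.

\bibitem[KKO18]{KKO18}
G. Kindler, N. Kirshner and R. O'Donnell, \emph{Gaussian noise sensitivity and Fourier tails}, Israel J. Math. \textbf{225} (2018), 71--109.

\bibitem[Lu26]{Lu26}
Z. Lu, \emph{Symmetry breaking and phase transitions in Gaussian noise stability}, arXiv:2612.31389, 2026.

\bibitem[MiN22]{MiN22}
E. Milman and J. Neeman, \emph{The Gaussian double-bubble and multi-bubble conjectures}, Ann. of Math. \textbf{195} (2022), 89--206.

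\bibitem[MoN15]{MoN15}
E. Mossel and J. Neeman, \emph{Robust optimality of Gaussian noise stability}, J. Eur. Math. Soc. \textbf{17} (2015), 433--482.

\bibitem[MOO10]{MOO10}
E. Mossel, R. O'Donnell and K. Oleszkiewicz, \emph{Noise stability of functions with low influences: invariance and optimality}, Ann. of Math. \textbf{171} (2010), 295--341.

\bibitem[O'D14]{ODo14}
R. O'Donnell, \emph{Analysis of Boolean functions}, Cambridge University Press, 2014.

\bibitem[Pet75]{Pet75}
V. V. Petrov, \emph{Sums of independent random variables}, Springer, 1975.

\bibitem[SS23]{SS23}
G. Saracco and G. Stefani, \emph{On the monotonicity of weighted perimeters of convex bodies}, arXiv:2306.07770, 2023.

\end{thebibliography}

\end{document}
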